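# A Sharp Time–Approximation Threshold for Bottleneck Labeled Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unweighted min-max labeled $s$-$t$ path problem, each edge has one color, and we seek a path that minimizes the largest number of equally colored edges. Hassin, Monnot and Segev approximated the undirected problem within a factor of $O(\sqrt{k})$, where $k=n/\mathrm{OPT}$. We determine the best factor attainable in randomized time $2^{O(r)}$, including its leading constant. It equals
$$\Big(\frac18\pm o(1)\Big)\frac{\ln^2k}{\ln r}.$$
This assumes the randomized Almost-Exponential Time Hypothesis, and holds whenever $r$ and OPT are mildly regular functions of $n$ with $\ln\ln n=o(\ln r)$ and $\ln r=o(\ln k/\ln\ln k)$. Under the same hypothesis, the lower bound extends down to polynomial time, where it excludes a factor of $(1/8-\epsilon)\ln^2n/\ln\ln n$. It also applies to labeled $s$-$t$ cuts and perfect matchings. The matching algorithm is for paths and takes superpolynomial time.

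## 1 Introduction

Consider a simple graph on $n$ vertices, directed or undirected, in which each edge $e$ has a weight $w(e)\ge0$ and one of $q$ colors. The *value* of an edge set is the largest total weight that it contains in a single color. Following Hassin, Monnot and Segev [9], we call the problem of finding an $s$-$t$ path of minimum value *WL-min-max $s$-$t$ path*. Its unit-weight case is *UL-min-max $s$-$t$ path*. The problems for $s$-$t$ cuts and perfect matchings are named likewise, and OPT denotes the optimal value.

For undirected unit-weight instances, the algorithm of [9] returns a path of value $O(\sqrt{n/\mathrm{OPT}})\cdot\mathrm{OPT}$. We ask which function of $n/\mathrm{OPT}$ can replace the square root within a given running time.

Our lower bounds rest on the following statement, for a constant $\delta\in(0,1)$.

> $\mathrm H(\delta)$: No bounded-error randomized algorithm decides 3-SAT on formulas with $\nu$ clauses in time $2^{O(\nu^\delta)}$.

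The randomized *Almost-Exponential Time Hypothesis* (Almost-ETH) asserts $\mathrm H(\delta)$ for every $\delta<1$. See [1, Sec. 2.2], where the hypothesis is credited to Manurangsi.

### 1.1 Our results

Let $r=r(n)$ and $\Lambda=\Lambda(n)$ be positive integer functions computable in time polynomial in $n$, and write $k=n/\Lambda$. We call the pair $(r,\Lambda)$ *admissible* if

- $\ln n\le r(n)$ and $r(n+1)\le2r(n)$ for all large $n$, and
- $k\to\infty$ and $\ln r=o(\ln k/\ln\ln k)$.

The running time will be $2^{O(r)}$, and $\Lambda$ will be the optimal value.

**Labeled bottleneck $s$-$t$ path.** Previous work:

1. In polynomial time, one can find a path of value $O(\sqrt{n\,\mathrm{OPT}})$ in undirected unit-weight graphs, and of value $O(\sqrt{m\,\mathrm{OPT}})$ in directed ones with $m$ arcs [9]. Kasperski and Zieliński [11] obtained a factor of $O(\sqrt{n\log q/\log\log q})$ for vector costs.
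2. In quasi-polynomial time, Li, Xu and Zhang [14] obtained a factor of $O(\log n\log q)$. The algorithm of Makarychev, Ovsiankin and Tani [15] saves a further factor of $\log\log n$ (see the account in [2]).
3. Kasperski and Zieliński [10] proved hardness within $\log^{1-\epsilon}q$, unless NP has quasi-polynomial algorithms. The strongest lower bound we know of is due to Carlson, Makarychev and Mosenzon [2]. It is $\Omega(\log^2n/(\log\log n)^4)$ for deterministic quasi-polynomial time, assuming $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.

New results:

1. Assume randomized Almost-ETH, and let $(r,\Lambda)$ be admissible. On unit-weight instances with $\mathrm{OPT}=\Lambda$, a factor of $(1/8-\epsilon)\ln^2k/\ln r$ cannot be achieved in time $2^{O(r)}$, even in series-parallel graphs. If only $\mathrm H(\delta)$ is assumed, the constant becomes $\delta/8$ (Theorem 1).
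2. If in addition $\ln\ln n=o(\ln r)$, a randomized algorithm achieves $(1/8+o(1))\ln^2k/\ln r$ in time $2^{O(r)}$, in general directed and undirected graphs (Theorem 5 and Corollary 10).
3. In time $2^{O(\ln^cn)}$, for a fixed integer $c\ge1$, the best coefficient of $\ln^2n/\ln\ln n$ is at least $1/(8c)$ under randomized Almost-ETH. For $c>8$ it is at most $1/(8(c-8))$ (Corollary 11).

For example, take $\ln r\sim\sqrt{\ln n}$. Under the hypothesis, the best factor is asymptotic to $\frac18\ln^{3/2}n$ when $\mathrm{OPT}=1$, and to $\frac1{32}\ln^{3/2}n$ when $\mathrm{OPT}=\lceil\sqrt n\rceil$.

**Labeled bottleneck $s$-$t$ cut and perfect matching.** Previous work: Both unweighted min-max problems are NP-hard to approximate within $2-\epsilon$ [9]. Lower bounds for paths in series-parallel graphs, including that of [2], transfer to them by standard reductions.

New results: Theorem 1 holds for both problems, with the same assumptions and constant (Corollary 4). We do not prove matching upper bounds for them.

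### 1.2 Related work

**Recursive hardness constructions.** Edge substitution was applied to min-max paths in [10]. Our uncolored graph is that of [2], which is the closest earlier work. The idea that each level of recursion raises a load $y$ by about $\sqrt y$ also comes from [2]. Our local test is a form of Feige's partition systems [5]. What we add is a sampling of the colors in which every node of the recursion draws its own test. A fixed path then sees a critical branching process, whose tail exponent we compute. Constant soundness suffices for this, so we can start from a game of almost linear size.

**Time–approximation trade-offs.** Tight trade-offs are known for set cover [3]. Log-squared hardness originates with the group Steiner tree problem [7]. For that problem and its directed relative, see [6] for the quasi-polynomial regime and [4] for larger running times.

**Conditioning and resampling.** Our algorithm rounds a Sherali–Adams relaxation [18] by conditioning on middle edges, as in [15], where the link to Poisson branching also appears. To reach the constant $1/8$, we split subpaths adaptively and occasionally discard earlier choices. The discarding rule adapts the partial resampling method of Harris and Srinivasan [8]. Its analysis follows Moser and Tardos [16], with the layered witnesses of Kolipaka and Szegedy [12].

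## 2 The Lower Bound: Hardness Results

**Theorem 1.** *Assume $\mathrm H(\delta)$, let $(r,\Lambda)$ be admissible, and fix $\epsilon\in(0,\delta/8)$. No bounded-error randomized algorithm running in time $2^{O(r(n))}$ can distinguish between*
$$\mathrm{OPT}=\Lambda\qquad\text{and}\qquad\mathrm{OPT}\ge\Big(\frac\delta8-\epsilon\Big)\frac{\ln^2(n/\Lambda)}{\ln r}\cdot\Lambda$$
*for UL-min-max $s$-$t$ path on $n$ vertices. This holds in simple two-terminal series-parallel graphs, either undirected or oriented from $s$ to $t$.*

Informally, the constant arises as follows when $\delta$ is close to 1. A recursion of depth $h$ has about $r^h$ edges. A random color has load $y$ on a fixed path with probability about $e^{-2y/h}$, so about $r^he^{2y/h}$ colors defeat all paths simultaneously. Each color needs edges of its own, so we can afford only about $k$ colors. This gives $y\approx\frac h2(\ln k-h\ln r)$, whose maximum over $h$ is $\ln^2k/(8\ln r)$.

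Throughout this section, $\gamma\in(0,1/10)$ is a small constant and $D=\lceil1/\gamma\rceil$.

### 2.1 A test with mean one and variance almost one

A *projection game* consists of a bipartite graph with sides $U$ and $V$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. We use the following theorem.

> **Moshkovitz and Raz [17].** For every constant $\gamma>0$, a 3-SAT formula with $\nu$ clauses can be transformed in polynomial time into a projection game of size $\nu^{1+o(1)}$ whose alphabets have constant size. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\gamma$ fraction of the edges.

A random *test* is drawn in three steps.

1. Choose $v\in V$ with probability proportional to its degree.
2. Choose $D$ independent uniform edges $e_i=(u_i,v)$ incident to $v$.
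3. Choose a uniform function $\varphi:\Sigma'\to\{1,\dots,D\}$.

The *marks* of the test are the triples $(i,u_i,a)$ with $a\in\Sigma$ and $\varphi(\pi_{e_i}(a))=i$. There are at most $B=D|\Sigma|$ marks. For $\sigma:U\to\Sigma$, let $\xi(\sigma)$ be the number of marks $(i,u_i,a)$ with $a=\sigma(u_i)$.

**Lemma 2.** *If $\sigma$ extends to a labeling that satisfies every edge, then $\xi(\sigma)=1$ for every test. If the formula is unsatisfiable, then every $\sigma$ has*
$$0\le\xi(\sigma)\le D,\qquad\mathbb E\,\xi(\sigma)=1,\qquad\operatorname{Var}\xi(\sigma)\ge(1-\gamma)^2 .$$

*Proof.* Put $b_i=\pi_{e_i}(\sigma(u_i))$, so that $\xi=|\{i:\varphi(b_i)=i\}|$. In the first case all the $b_i$ coincide, and exactly one index is counted.

In general each index is counted with probability $1/D$, so $\mathbb E\xi=1$. Given the edges, two distinct indices $i,j$ are both counted with probability $1/D^2$ if $b_i\ne b_j$, and with probability $0$ otherwise. Hence
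$$\operatorname{Var}\xi=\mathbb E\,\xi(\xi-1)=(1-1/D)\Pr[b_1\ne b_2].$$
Now label each $v\in V$ by projecting $\sigma$ along a random incident edge. The expected fraction of satisfied edges is $\Pr[b_1=b_2]$. For an unsatisfiable formula, this is at most $\gamma$. □

### 2.2 The tail of a critical branching process

We need the following form of Kolmogorov's converse exponential inequality.

> **[13, Lemma 8.1].** For every $\gamma>0$ there are $C,c>0$ with the following property. Let $X_i$ be finitely many independent centered variables with $|X_i|\le D$ and total variance $b^2>0$. If $x\ge Cb$ and $xD\le cb^2$, then $\Pr[\sum_iX_i>x]\ge\exp(-(1+\gamma)x^2/(2b^2))$.

**Lemma 3.** *Let $Z_0=1$. Suppose that, given the past, $Z_{j+1}$ is a sum of $Z_j$ independent variables, each with values in $\{0,\dots,D\}$, mean $1$, and variance at least $(1-\gamma)^2$. If $h,\kappa\to\infty$ with $\ln\kappa=o(h)$, then eventually, uniformly over all such processes,*
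$$\Pr\big[Z_h\ge(1-\gamma)^3h^2\kappa/2\big]\ge e^{-(1+2\gamma)h\kappa}.$$

*Proof.* Put $y_0=\kappa\sqrt h$. We prescribe the growth of the process in two stages.

As long as $Z_j<y_0$, we require $Z_{j+1}\ge2Z_j$. Each summand $\xi$ has $\mathbb E\,\xi(\xi-1)\ge(1-\gamma)^2$, so it is at least $2$ with probability at least $p=(1-\gamma)^2/D^2$. A step from size $Z$ therefore succeeds with probability at least $p^Z$. By downward induction on $Z<y_0$, the whole stage succeeds from size $Z$ with probability at least $p^{2y_0-Z}$. Starting from $Z_0=1$, this probability is $e^{-o(h\kappa)}$. A successful stage lasts at most $\lceil\log_2y_0\rceil=o(h)$ steps.

In each remaining step we require
$$Z_{j+1}\ge Z_j+(1-\gamma)\sqrt{2\kappa Z_j}.\tag{1}$$
The conditional variance of $Z_{j+1}$ is $b^2\ge(1-\gamma)^2Z_j\ge(1-\gamma)^2\kappa\sqrt h$. For large $h$ and $\kappa$, the converse inequality thus applies with $x=b\sqrt{2\kappa}$. It shows that (1) has conditional probability at least $e^{-(1+\gamma)\kappa}$.

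Since $\kappa/Z_j\le h^{-1/2}$, each step satisfying (1) increases $\sqrt{Z_j}$ by at least $(1-o(1))(1-\gamma)\sqrt{\kappa/2}$. There are $h-o(h)$ such steps. Therefore $Z_h\ge(1-o(1))(1-\gamma)^2h^2\kappa/2$ with probability at least $e^{-(1+\gamma+o(1))h\kappa}$. □

### 2.3 The reduction

*Proof of Theorem 1.* Take a formula with $\nu$ clauses, where $\nu$ is large, and construct its projection game. Let $n$ be the least even integer with $r(n)\ge\nu^\delta$. Then $n\to\infty$ as $\nu\to\infty$, and admissibility gives
$$\ln n\le r(n)\le4\nu^\delta.\tag{2}$$
With $k=n/\Lambda(n)$, set
$$\kappa=(1+\gamma)\ln\nu,\qquad h=\Big\lfloor\frac{\ln k}{(2+4\gamma)\kappa}\Big\rfloor,\qquad Q=\big\lceil e^{(2+3\gamma)h\kappa}\big\rceil .$$
We have $|U||\Sigma|\le e^\kappa$ and $\kappa=(1+\gamma+o(1))\delta^{-1}\ln r$. By admissibility, $h/\ln\ln k\to\infty$ and $\kappa\le\ln k$. In particular $\ln\kappa=o(h)$, as Lemma 3 requires.

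**The skeleton.** For each word $c$ of length at most $h$ over $U\times\Sigma$, we define a two-terminal graph $G_c$. If $|c|=h$, it is a single edge, called a *slot*. Otherwise, for each $u\in U$ we compose the graphs $G_{c(u,a)}$, $a\in\Sigma$, in parallel, and we compose the resulting $|U|$ graphs in series.

The skeleton is the graph of the empty word, with terminals $s$ and $t$. It has at most $e^{h\kappa}$ slots. An $s$-$t$ path that traverses $G_c$, where $|c|<h$, traverses exactly one graph $G_{c(u,a)}$ for each $u$. It thereby defines a map $\sigma_c:U\to\Sigma$.

**The colors.** We generate $Q$ colors independently. To generate one, place a token on the empty word. Each token on a word $c$ with $|c|<h$ draws its own independent test. For every mark $(i,u_i,a)$ of that test, it places a new token on $c(u_i,a)$. At most $B^h$ tokens of the color reach the slots.

Replace each slot by a path that has one edge for each token on the slot, in the color of that token, and two further edges with new, distinct colors. The resulting graph is simple. Its number of edges is at most
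$$2e^{h\kappa}+QB^h=e^{(2+3\gamma+o(1))h\kappa}=o(k).$$
Next, subdivide every edge into $\Lambda$ edges of the same color, obtaining $o(n)$ edges in total. Finally, append a path with new, distinct colors at $t$ so that there are exactly $n$ vertices, and move $t$ to its end. Every $s$-$t$ path now has value at least $\Lambda$.

**Satisfiable formulas.** Let $\sigma$ be the restriction to $U$ of a satisfying labeling, and take the path with $\sigma_c=\sigma$ throughout. By Lemma 2 and induction on the depth, the words traversed by this path carry exactly one token of each sampled color at each depth. Hence $\mathrm{OPT}=\Lambda$.

**Unsatisfiable formulas.** Fix an $s$-$t$ path $P$ of the skeleton before the colors are drawn. For one random color, let $Z_j$ count the tokens on those words $c$ of length $j$ for which $P$ traverses $G_c$. Each such token contributes an independent copy of $\xi(\sigma_c)$ to $Z_{j+1}$, and other tokens contribute nothing. By Lemmas 2 and 3, the color places at least
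$$y=(1-\gamma)^3h^2\kappa/2$$
tokens on the slots of $P$ with probability at least $e^{-(1+2\gamma)h\kappa}$.

The probability that none of the $Q$ colors does so is at most $\exp(-e^{(1+\gamma)h\kappa})$. The skeleton has at most $2^{e^{h\kappa}}$ paths. By the union bound, $\mathrm{OPT}\ge y\Lambda$ with probability $1-o(1)$. Moreover,
$$y=(1-o(1))\,\frac{\delta(1-\gamma)^3}{2(2+4\gamma)^2(1+\gamma)}\cdot\frac{\ln^2k}{\ln r}\ \ge\ \Big(\frac\delta8-\epsilon\Big)\frac{\ln^2k}{\ln r}$$
when $\gamma$ is small enough.

The construction takes time polynomial in $n$ and $\nu$. By (2), an algorithm that distinguishes the two cases in time $2^{O(r(n))}$ would decide the formula in time $2^{O(\nu^\delta)}$. This contradicts $\mathrm H(\delta)$. □

### 2.4 Cuts and perfect matchings

**Corollary 4.** *Under the same assumptions, the conclusion of Theorem 1 holds for UL-min-max $s$-$t$ cut in simple series-parallel graphs, and for UL-min-max perfect matching in simple bipartite graphs.*

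*Proof.* We start from the instance above before the final padding. It has $o(n)$ edges.

For cuts, interchange series and parallel composition. The $s$-$t$ paths become the inclusion-minimal $s$-$t$ cuts. Subdividing every edge into two edges of the same color makes the graph simple and preserves the optimum. Pad to $n$ vertices with a parallel $s$-$t$ path whose edges have new, distinct colors.

For matchings, orient the graph from $s$ to $t$. Create a vertex $v^+$ for each $v\ne t$ and a vertex $v^-$ for each $v\ne s$. Each arc $(u,v)$ gives an edge $u^+v^-$ of the same color. Each inner vertex $v$ gives an edge $v^+v^-$ of a new color. Since the orientation is acyclic, perfect matchings correspond to $s$-$t$ paths of equal value. As $n$ is even, we can pad with disjoint edges of new colors. □

## 3 The Upper Bound: A Matching Algorithm

We now show that the constant $1/8$ cannot be raised. The algorithm handles weights as well. Notation in this section is independent of Section 2.

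**Theorem 5.** *Given an instance of WL-min-max $s$-$t$ path and an integer $N\ge2$, a randomized algorithm finds, with probability $1-o(1)$, a path of value at most*
$$(1+o(1))\,\frac{\big(\ln k+3\ln N+O(\ln\ln n)\big)^2}{8\ln N}\cdot\mathrm{OPT}.$$
*Here $k\ge1$ is any number such that some optimal path has total weight at most $k\cdot\mathrm{OPT}$. The running time is $2^{O(N\ln^8n)}$ times a polynomial in the input length. The graph may be directed or undirected.*

One may always take $k=\min\{n,q\}$. For unit weights, one may take $k=n/\mathrm{OPT}$.

### 3.1 The relaxation

Replace undirected edges by pairs of opposite arcs. It suffices to find an $s$-$t$ walk, since removing cycles does not increase the value. The case $\mathrm{OPT}=0$ is a reachability question. Otherwise, we try all numbers $w(e)(1+1/n)^i\le2n\,w(e)$ with $w(e)>0$ and $i\ge0$ as estimates of OPT, and keep the best path found. After rescaling, we may thus assume that $\mathrm{OPT}\le1\le(1+1/n)\mathrm{OPT}$.

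We use the parameters
$$d=\lceil\log_2n\rceil,\quad\eta=d^{-2},\quad z=1+\eta,\quad\rho=\frac{\eta^2}{4Nd},\quad b=\Big\lceil\frac{3\ln n}\rho\Big\rceil,\quad R=d(b+1)+2 .$$
Add a loop of weight zero at $t$, and consider walks whose arcs occupy the *positions* $1,\dots,2^d-1$. The interval of all positions is a *block*. Deleting the midpoint of a block with more than one position leaves two further blocks. Each position lies in at most $d$ blocks.

The linear program has a variable $x_\alpha\ge0$ for every assignment $\alpha$ of arcs to at most $R$ positions. We write $\alpha+(p,e)$ for the extension of $\alpha$ that assigns $e$ to $p$. If $p$ is already assigned, $x_{\alpha+(p,e)}$ stands for $x_\alpha$ when $\alpha(p)=e$, and for $0$ otherwise. Let $E_i$ be the set of arcs of color $i$. The constraints are:

- $x_\emptyset=1$, and $\sum_ex_{\alpha+(p,e)}=x_\alpha$ for all $p$ and all $|\alpha|<R$.
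- $x_\alpha=0$ if $\alpha$ assigns a first arc that does not leave $s$, a last arc that does not enter $t$, or two consecutive arcs that do not meet head to tail.
- $\sum_p\sum_{e\in E_i}w(e)\,x_{\alpha+(p,e)}\le x_\alpha$ for all $i$ and all $|\alpha|<R$.

We minimize $\sum_{p,e}w(e)x_{(p,e)}$. Let $\hat k$ be the maximum of $1$ and the optimum of this program. An optimal path gives a feasible solution, so $\hat k\le k$. Since $R=O(Nd^7)$, the program can be solved within the stated time.

For $x_\alpha>0$ and a set $J$ of positions, define
$$m_i(J\mid\alpha)=\sum_{p\in J}\sum_{e\in E_i}w(e)\,\frac{x_{\alpha+(p,e)}}{x_\alpha}\ \in[0,1].$$
To *expose* a position $p$ is to replace $\alpha$ by $\alpha+(p,e)$, where $e$ is drawn with probability $x_{\alpha+(p,e)}/x_\alpha$. When $|\alpha|\le R-2$, the first constraint shows that an exposure preserves the expectation of every $m_i(J\mid\alpha)$.

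### 3.2 The rounding procedure

There are $d$ phases, numbered $j=0,\dots,d-1$. At the start of a phase, some positions have *fixed* arcs. The remaining positions are partitioned into blocks $I_\sigma$, one for each *segment* $\sigma$.

Each segment carries an assignment $\alpha_\sigma$ with $x_{\alpha_\sigma}>0$. This assignment consists of fixed arcs and includes the positions adjacent to $I_\sigma$. Initially there is one segment, with all positions and the empty assignment.

Let $F_i$ be the total weight of the fixed arcs of color $i$, and put
$$a_{\sigma i}=m_i(I_\sigma\mid\alpha_\sigma),\qquad L_i=F_i+\sum_\sigma a_{\sigma i}.$$
We call $L_i$ the *load* of color $i$. Define
$$\lambda_0=1,\qquad\mu_j=\lambda_j/z^2,\qquad\lambda_{j+1}=\ln(1+\mu_j),\qquad\Theta_j=3\hat k/N^j .$$
The invariant at the start of phase $j$ is
$$\sum_ia_{\sigma i}\,e^{\lambda_jL_i}\le\Theta_j\quad\text{for every segment }\sigma.\tag{3}$$
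It holds for $j=0$, because then $L_i\le1$ and $\sum_ia_{\sigma i}\le\hat k$.

Fix a phase $j$, and abbreviate $\mu=\mu_j$ and $\theta=\Theta_{j+1}/2$. During the phase, each segment goes through one or more *lives*. A life begins by setting $\beta_\sigma=\alpha_\sigma$ and then exposing the midpoint of $I_\sigma$ in $\beta_\sigma$. The *pieces* of $\sigma$ are the maximal intervals of $I_\sigma$ that $\beta_\sigma$ leaves unassigned. They will always be blocks, properly contained in $I_\sigma$.

Write $A_{\sigma i}=m_i(I_\sigma\mid\beta_\sigma)$. The *pressure* of a block $J\subseteq I_\sigma$ is
$$W(J)=\sum_im_i(J\mid\beta_\sigma)\,e^{\mu F_i}\prod_{\tau\ne\sigma}(1+\mu A_{\tau i}).$$
Set $\rho_J=1$ if $J=I_\sigma$, and $\rho_J=\rho$ otherwise. We call $J$ *violated* if it is $I_\sigma$ or a piece of $\sigma$, and $W(J)>\theta\rho_J/\rho$.

**The algorithm (one phase).**

1. Begin a life of every segment.
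2. While a violated block exists, let $J\subseteq I_\sigma$ be the first one in some fixed order. Perform (a) with probability $\rho_J$, and (b) otherwise.
   - (a) *Restart.* Choose a color $i$ with probability proportional to its term in $W(J)$. Let $S$ contain $\sigma$, and contain each $\tau\ne\sigma$ independently with probability $\mu A_{\tau i}/(1+\mu A_{\tau i})$. End the lives of the segments in $S$ and begin new ones.
   - (b) *Split.* Expose the midpoint of $J$ in $\beta_\sigma$.
3. Fix the arcs exposed in the current lives. Each piece of each $\sigma$ becomes a segment of the next phase, with assignment $\beta_\sigma$.

The algorithm aborts as soon as some life has performed $b$ splits, or more than $n^3$ lives have begun in the phase. Thus every assignment has at most $d(b+1)=R-2$ positions, and the number of steps is polynomial in $n$ and $N$.

Every phase exposes the midpoint of every segment, so all positions are fixed after $d$ phases. Any two consecutive fixed arcs occur together in an assignment $\beta$ with $x_\beta>0$. By the second constraint, the output is an $s$-$t$ walk.

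We describe the analysis with real numbers. To work with rationals, round $\mu_j$ down by a factor of at most $z$, and replace $e^{\mu F_i}$ by a rational in $[e^{\mu F_i},e^{z\mu F_i}]$. This changes the final bound by a factor of at most $z^d=1+o(1)$.

### 3.3 Analysis of the restarts

Condition on the state at the start of a phase, and assume (3). The *label* of a restart is its pair $(J,S)$. For a block $J\subseteq I_\sigma$ and a set $S\ni\sigma$ of segments, put
$$f(J,S)=\frac\rho\theta\sum_im_i(J\mid\beta_\sigma)\,e^{\mu F_i}\prod_{\tau\in S\setminus\{\sigma\}}\mu A_{\tau i}.$$
When step 2 treats $J$, the probability of a restart with label $(J,S)$ is
$$\frac{\rho_J\,\theta}{\rho\,W(J)}\,f(J,S)\le f(J,S).\tag{4}$$
Let $g(J,S)$ be the value of $f(J,S)$ when every $\beta_\tau$ is replaced by $\alpha_\tau$.

**Lemma 6.** *Every segment $\tau$ satisfies $\sum_{(J,S):\,\tau\in S}g(J,S)\,z^{|S|}\le\eta$.*

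*Proof.* For every $\sigma$ and $i$, summing over blocks gives $\sum_{J\subseteq I_\sigma}m_i(J\mid\alpha_\sigma)\le d\,a_{\sigma i}$. Also, $e^{\mu F_i}\prod_\sigma(1+z\mu a_{\sigma i})\le e^{z\mu L_i}$.

Hence the labels with $J\subseteq I_\tau$ contribute at most
$$\frac\rho\theta\sum_id\,a_{\tau i}\cdot z\,e^{z\mu L_i},$$
and the other labels with $\tau\in S$ contribute at most
$$\frac\rho\theta\sum_id\,L_i\cdot z\cdot z\mu a_{\tau i}\,e^{z\mu L_i}.$$
For $x\ge0$ we have $(1+x)e^x\le e^{zx}/\eta$. Apply this with $x=z\mu L_i$, and recall that $z^2\mu=\lambda_j$. By (3), the total is at most
$$\frac\rho\theta\cdot\frac{dz}\eta\sum_ia_{\tau i}e^{\lambda_jL_i}\le\frac{2N\rho}{\Theta_j}\cdot\frac{2d}\eta\cdot\Theta_j=\eta .\qquad\square$$

Let $U$ be a set of segments. At any moment of the phase, we define the *trace* of $U$ by scanning the past restarts from last to first. A restart is *kept* if its set $S$ meets $U$ or the set of a restart already kept. Its *level* is one more than the largest level among the already kept restarts that it meets, or $1$ if it meets none. The trace is the sequence $(V_1,V_2,\dots)$, where $V_l$ is the set of labels at level $l$.

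A trace has three properties:

- the sets $S$ within one level are pairwise disjoint;
- each set at level $1$ meets $U$;
- each set at level $l+1$ meets a set at level $l$.

We call any finite sequence $\mathcal V$ of nonempty sets of labels with these properties a *$U$-sequence*. The empty sequence is included. Let $g(\mathcal V)$ be the product of $g$ over all occurrences of labels in $\mathcal V$.

**Lemma 7.** *The sum of $g(\mathcal V)$ over all $U$-sequences is at most $z^{|U|}$. Moreover, for each $U$-sequence $\mathcal V$:*

1. *The probability that $\mathcal V$ is the trace of $U$ at some moment is at most $g(\mathcal V)$.*
2. *Let $\mathcal E$ be the event that the phase reaches step 3 with $\mathcal V$ as the trace of $U$. For every color $i$, the final values $A_{\sigma i}$ satisfy*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{\sigma\in U}A_{\sigma i}\Big]\le g(\mathcal V)\prod_{\sigma\in U}a_{\sigma i}.$$

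*Proof.* We bound the sum for all $U$ at once, by induction on the maximum permitted number of levels. Deleting $V_1$ leaves a $U'$-sequence, where $U'$ is the union of the sets in $V_1$. The sum is therefore at most
$$\sum_{V_1}\ \prod_{(J,S)\in V_1}g(J,S)z^{|S|},$$
where $V_1=\emptyset$ accounts for the empty sequence. Assign each label of $V_1$ to the first segment of $S\cap U$. By disjointness, distinct labels receive distinct segments. Lemma 6 now bounds the sum by $(1+\eta)^{|U|}$.

Next fix $\mathcal V$. If a restart involving $\tau$ is kept, then so is every earlier restart involving $\tau$, at a strictly higher level. Thus $\mathcal V$ determines which lives each of its label occurrences must end. An occurrence $v=(J,S)$ at level $l$ ends the $(c+1)$-st life of $\tau\in S$, where $c$ counts the labels containing $\tau$ at levels above $l$. Denote this set of lives by $\mathcal L_v$. The sets $\mathcal L_v$ are pairwise disjoint. The sequence also determines the current life of each $\sigma\in U$, and these lives belong to no $\mathcal L_v$.

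Give each life of $\sigma$ a *state* at all times. The state is $\alpha_\sigma$ before the life begins, equals $\beta_\sigma$ during the life, and stays unchanged after it ends.

For $v=(J,S)$ with $J\subseteq I_\sigma$, note that step 2 treats $J$ at most once in any life of $\sigma$. Define a process $X_v$ as follows. Until $J$ is treated in the life of $\sigma$ that belongs to $\mathcal L_v$, let $X_v$ be $f(J,S)$ evaluated at the states of the lives in $\mathcal L_v$. Afterwards, let $X_v=1$ if that treatment was a restart ending exactly the lives $\mathcal L_v$, and let $X_v=0$ otherwise.

We claim that $X=\prod_vX_v$ is a nonnegative supermartingale. Break the execution into single exposures and single *decisions*. A decision chooses between (a) and (b) and, in case (a), chooses $S$.

- An exposure changes the state of one life. At most one factor of $X$ depends on this life, and it is linear in the quantities $m_i(\cdot\mid\cdot)$ of that life. Its expectation is therefore preserved.
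- A decision changes no state, and it settles at most one factor $X_v$. If the lives in $\mathcal L_v$ are not all current, this factor becomes $0$. Otherwise, by (4), it becomes $1$ with probability at most its present value.

Initially $X=g(\mathcal V)$, and $X=1$ from any moment at which the trace is $\mathcal V$. This proves item 1.

For item 2, multiply $X$ by one more factor for each $\sigma\in U$. This factor is $m_i(I_\sigma\mid\cdot)$, evaluated at the state of the life that $\mathcal V$ designates as current. Every life still affects at most one factor, so the product remains a nonnegative supermartingale. Stopping it at the end of the phase gives item 2. □

**Lemma 8.** *A phase aborts with probability $O(n^{-2})$. If it does not abort, then (3) holds for the next phase, and the new loads $L_i'$ satisfy*
$$A_{\sigma i}\,e^{\lambda_{j+1}L_i'}\le4d^5\Theta_j\quad\text{for all }\sigma\text{ and }i.\tag{5}$$

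*Proof.* Immediately after each restart involving $\tau$, the trace of $\{\tau\}$ is nonempty. These traces are distinct, since they contain $\tau$ different numbers of times. By Lemma 7, the expected number of such restarts is at most $z-1\le1$. There are fewer than $2n$ segments, so the expected number of lives is at most $4n$.

It follows that more than $n^3$ lives begin with probability $O(n^{-2})$. Each treatment of a piece ends the life of its segment with probability $\rho$. A life that has begun therefore performs $b$ splits with probability at most $(1-\rho)^b\le n^{-3}$. Summing over lives proves the first claim.

At step 3 we have $L_i'=F_i+\sum_\tau A_{\tau i}$. Recall that $e^{\lambda_{j+1}}=1+\mu\le2$, and that $(1+\mu)^A\le1+\mu A$ for $A\in[0,1]$. For every $\sigma$, this gives
$$e^{\lambda_{j+1}L_i'}\le2e^{\mu F_i}\prod_{\tau\ne\sigma}(1+\mu A_{\tau i}).$$
Hence $\sum_im_i(J\mid\beta_\sigma)e^{\lambda_{j+1}L_i'}\le2W(J)$ for every block $J\subseteq I_\sigma$.

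No block is violated at this point. For a piece $J$, the right side is at most $2\theta=\Theta_{j+1}$, which is (3). For $J=I_\sigma$, it is at most $\Theta_{j+1}/\rho=4d^5\Theta_j$, which gives (5). □

### 3.4 Bounding the loads

Let
$$u=\Big\lceil\frac{4\ln n}{\ln z}\Big\rceil=O(d^3),\qquad K=\ln(12d^6u\hat k),\qquad Y=z^{2d}\,\frac{(K+3\ln N)^2}{8\ln N}.$$

**Lemma 9.** *With probability $1-O(n^{-2})$, a phase completes and every color satisfies $L_i'\le\max\{Y,\ z^2L_i+1/d\}$.*

*Proof.* Fix a color $i$. We distinguish two cases at the end of a completed phase.

*Case 1: some $A_{\sigma i}$ exceeds $1/(ud)$.* By (5),
$$0\le\lambda_{j+1}L_i'\le K-j\ln N.$$
The inequality $\ln(1+x)\ge2x/(2+x)$ gives $1/\lambda_{j+1}\le z^2/\lambda_j+1/2$. By induction, $1/\lambda_{j+1}\le z^{2d}(j+3)/2$. Consequently,
$$L_i'\le\frac{z^{2d}}{2\ln N}\,\big((j+3)\ln N\big)\big(K-j\ln N\big)\le Y,$$
where the last step is the inequality of arithmetic and geometric means.

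*Case 2: every $A_{\sigma i}$ is at most $1/(ud)$.* Put $a=\sum_\sigma a_{\sigma i}$ and $A=\sum_\sigma A_{\sigma i}$. Define the random variable
$$T=u!\sum_{|U|=u}\ \prod_{\sigma\in U}A_{\sigma i}$$
on all completed phases, and set $T=0$ if the phase aborts. Summing item 2 of Lemma 7 over all traces and all $U$ gives $\mathbb E\,T\le(za)^u$.

Suppose that Case 2 occurs and that $A>z^2a+1/d$. Choosing $u$ distinct segments one at a time shows that
$$T\ge(A-1/d)^u>(z^2a)^u.$$
By Markov's inequality, this event has probability at most $z^{-u}\le n^{-4}$. (If $a=0$, it has probability zero.) Outside this event, Case 2 gives $L_i'=F_i+A\le z^2L_i+1/d$.

There are at most $n^2$ colors. A union bound and Lemma 8 complete the proof. □

*Proof of Theorem 5.* With probability $1-o(1)$, the conclusion of Lemma 9 holds in all $d$ phases. Initially $L_i\le1\le Y$. By induction, the loads after $j$ phases are at most $z^{2j}(Y+j/d)$.

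After $d$ phases, the loads are the color weights of the output walk, so its value is at most $z^{2d}(Y+1)$. The theorem follows because $z^{2d}=1+O(1/d)$, $Y\ge3K/2\to\infty$, $K\le\ln k+O(\ln\ln n)$, and $1\le(1+1/n)\mathrm{OPT}$. □

## 4 The Threshold: $s$-$t$ Paths

**Corollary 10.** *Let $(r,\Lambda)$ be admissible with $\ln\ln n=o(\ln r)$, and fix $\epsilon\in(0,1/8)$. On instances of UL-min-max $s$-$t$ path with $\mathrm{OPT}=\Lambda(n)$, a path of value at most*
$$\Big(\frac18+\epsilon\Big)\frac{\ln^2(n/\mathrm{OPT})}{\ln r}\cdot\mathrm{OPT}$$
*can be found in randomized time $2^{O(r)}$, for large $n$. Under randomized Almost-ETH, this is impossible with $1/8-\epsilon$ in place of $1/8+\epsilon$. Both statements hold for directed and for undirected graphs.*

*Proof.* Apply Theorem 5 with $k=n/\Lambda$ and $N=\lfloor r/\lceil\log_2n\rceil^8\rfloor$. Then $\ln N=(1-o(1))\ln r$, and both $\ln N$ and $\ln\ln n$ are $o(\ln k)$. This proves the first statement.

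An algorithm achieving $1/8-\epsilon$ would distinguish the two cases of Theorem 1, applied with $\delta=1-\epsilon$ and with $\epsilon/2$ in place of $\epsilon$. □

**Corollary 11.** *Fix an integer $c\ge1$ and a sufficiently small $\epsilon>0$. Under randomized Almost-ETH, UL-min-max $s$-$t$ path cannot be approximated in randomized time $2^{O(\ln^cn)}$ within a factor of*
$$\Big(\frac1{8c}-\epsilon\Big)\frac{\ln^2n}{\ln\ln n}.$$
*For $c>8$, a factor of $\big(\frac1{8(c-8)}+o(1)\big)\ln^2n/\ln\ln n$ is achievable in this time, even with weights.*

*Proof.* For the lower bound, use Theorem 1 with $\Lambda=1$, $r=\lceil\log_2n\rceil^c$, and $\delta$ close to $1$. For the upper bound, use Theorem 5 with $k=n$ and $N=\lceil\log_2n\rceil^{c-8}$. □

The case $c=1$ is a lower bound for polynomial time. Our algorithm does not match it there.
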